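\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newlist{enum}{enumerate}{2}
\setlist[enum]{itemsep=0ex, topsep=1ex, leftmargin=6ex, label={\arabic*})}

\def\Cal#1{\mathcal{#1}}
\def\eps{\varepsilon}
\def\sev{\lambda_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mean}{E}

\begin{document}
\begin{center}
  \textbf{The set of limiting spectra of reversible Markov matrices is not computable}
  \\[1ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We ask which measures can be the limiting empirical spectral
  distribution (ESD) of large reversible Markov matrices.  Prescribe a
  spectral gap $1-\tau\in(0,1)$ and stationary distributions on $n$
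  states whose largest and smallest entries have ratio $e^{o(n)}$.
  Then every symmetric probability measure on $[-\tau,\tau]$ is a limit.
  We show, however, that no algorithm approximates the distance from a
  given measure to the set of limits, and that no computable list of
  nonstrict polynomial inequalities in the moments describes this set.
  The same holds if nothing is prescribed.  It is also undecidable
  whether a rational polynomial $f$ in one variable satisfies
  $\tr f(M)\ge0$ for all reversible Markov matrices of all orders, and
  likewise for symmetric nonnegative matrices.  The proof shows that a
  single spectrum can force a nonnegative matrix to encode a family of
  permutations.  It then applies the undecidability theorem of Bowen,
  Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction} \label{s:intro}

The limiting spectra of several ensembles of reversible Markov matrices
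are known \cite{bcc10, bcc11}.  For use in simulation, Chi \cite{chi}
looked for an ensemble that has an adjustable spectral gap together with
a nonuniform stationary distribution and a nondegenerate limiting
spectrum.  He found one by adding $c/n$ to the entries of the adjacency
matrix of $\mathrm{G}(n,p/n)$ and normalizing the rows.  In that
ensemble all three features are tied to the two parameters $c$ and $p$.
This note is about the underlying design problem, which is to determine
the combinations of gap, stationary distribution and limiting spectrum
that can occur at all.

A Markov matrix $M$ of order $n$ is reversible relative to a probability
vector $\pi$ with positive entries if $\pi(x)M(x,y)=\pi(y)M(y,x)$.  It
is then similar to a symmetric matrix with nonnegative entries, so it
has real eigenvalues $-1\le\lambda_1(M)\le\dots\le\lambda_n(M)=1$.  Its
ESD is $\mu_M=n^{-1}\sum_i\delta_{\lambda_i(M)}$, and its spectral gap
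is $1-\sev(M)$, where $\sev(M)=\max_{i<n}|\lambda_i(M)|$.  Let $\Cal P$
be the space of probability measures on $[-1,1]$ with the
$L^1$-Wasserstein distance, which metrizes weak convergence.  Write
$\beta_j(\mu)$ for the $j$th moment of $\mu$.  Let $\Cal L\subset\Cal P$
be the set of limits of ESDs of reversible Markov matrices.  Next, let
$\tau\in(0,1)$ and let $\pi=(\pi_n)$ be positive probability vectors on
$\{1,\dots,n\}$ such that
\begin{align} \label{e:pi}
  \max_x\pi_n(x)\big/\min_x\pi_n(x)=e^{o(n)}.
\end{align}
Let $\Cal L(\tau,\pi)$ be the set of limits of $\mu_{M_n}$, where, for
all large $n$, $M_n$ is reversible relative to $\pi_n$ and
$\sev(M_n)=\tau$.

Some members of these sets are easy to find.  Blocks
$\left(\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right)$ produce any
symmetric spectrum, and a correction of rank one, as in \cite{chi},
makes the matrix Markov.  In this way $\Cal L(\tau,\pi)$ contains every
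symmetric measure on $[-\tau,\tau]$; see Section \ref{s:tune}.  Some
obstructions are also easy to find, the first being that all moments
must be nonnegative.  Others are arithmetic.  For $a>1$, the measure
$(\delta_1+a\delta_{-1/a})/(1+a)$ has nonnegative moments.  If it is the
ESD of a reversible Markov matrix, then each irreducible block has trace
0 and a simple eigenvalue 1, so $a$ is an integer.  One might hope that
a list of such conditions, possibly infinite, describes $\Cal L$.

This is the large-$n$ form of the symmetric nonnegative inverse
eigenvalue problem, which asks for the spectra of symmetric matrices
with nonnegative entries \cite{fiedler}; see \cite{niep} for a survey.
The best known necessary conditions are polynomial inequalities between
the traces of powers \cite{loewy}.  For each fixed order, finitely many
polynomial conditions suffice by the Tarski--Seidenberg theorem,
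although the version for real spectra of not necessarily symmetric
matrices is NP-hard \cite{borobia}.  Letting the order grow can make the
problem much simpler.  If symmetry is dropped and any number of zero
eigenvalues may be added, then a theorem of Boyle and Handelman
\cite{boyle} characterizes the spectra of primitive matrices by the
Perron--Frobenius condition and the signs of the traces of powers.

In the other direction, undecidability is known for inequalities between
subgraph densities \cite{hatami}, for questions on limits of sparse
graphs \cite{csoka}, and for nonlinear inequalities in the traces of
several symmetric matrices \cite{acevedo}.  The work closest to ours is
the refutation of the Aldous--Lyons conjecture \cite{aldous} by Bowen,
Chapman, Lubotzky and Vidick \cite{bclv, bcv}.  Building on \cite{mip},
they showed that the local statistics attainable by finite families of
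permutations cannot be computed, even approximately.  Their result
concerns labeled structures whose neighborhoods are fully observed.  In
our problem there is one matrix, its entries are arbitrary nonnegative
numbers, and only its eigenvalues are observed.  These often reveal
little.  For instance, the ESD of any bipartite graph is also that of a
disjoint union of weighted edges and isolated vertices.

Our main results are the following.

\begin{theorem} \label{t:main}
  Let $\Cal L'$ be either $\Cal L$, or $\Cal L(\tau,\pi)$ with
  $0<\tau<1$ and $\pi$ satisfying \eqref{e:pi}.
  \begin{enum}
  \item No algorithm, given rational numbers $x_1,\dots,x_m\in[-1,1]$
    and $\eta>0$, computes the distance from $m^{-1}\sum\delta_{x_i}$ to
    $\Cal L'$ with error at most $\eta$.
  \item Suppose an algorithm lists inequalities
    $P(\beta_1,\dots,\beta_j)\ge0$, with $P$ rational polynomials, all
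    of which hold on $\Cal L'$.  Then some $\mu\in\Cal P\setminus\Cal L$
    satisfies all of them.
  \end{enum}
\end{theorem}

\begin{theorem} \label{t:trace}
  The set of $f\in\mathbb Q[t]$ such that $\tr f(M)\ge0$ for all
  reversible Markov matrices $M$ of all orders is not recursively
  enumerable, and hence is undecidable.  The same holds for symmetric
  Markov matrices, and for symmetric matrices with nonnegative entries.
\end{theorem}

Both theorems come from one statement.  Let $\Cal I$ be the set of ESDs
of symmetric nonnegative matrices with row sums at most 1.  Let $\Cal O$
be the set of $\mu\in\Cal P$ for which there are symmetric nonnegative
matrices $A_n$, with no bound on their norms, such that
$\beta_j(\mu_{A_n})\to\beta_j(\mu)$ for all $j$.  Denote by $S_b\mu$ the
image of $\mu$ under $t\mapsto bt$.  A subset of $\Cal P$ is
\emph{effectively closed} if an algorithm lists rational open balls
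whose union is its complement.

\begin{theorem} \label{t:core}
  For $0<b\le1$, there is no effectively closed set $\Cal K$ with
  $S_b\Cal I\subset\Cal K\subset\Cal O$.
\end{theorem}

Section \ref{s:tune} shows that $S_\tau\Cal I\subset\Cal L(\tau,\pi)$.
In Section \ref{s:clique} we study matrices whose spectrum is close to
that of disjoint edges or triangles.  Such a matrix is close to a
disjoint union of these cliques, and each of its two clusters of
eigenvalues is nearly the spectrum of a matrix indexed by the cliques.
Section \ref{s:color} iterates this, so that one ESD specifies the ESDs
of a weighted graph and of any number of color classes of its edges.  In
Section \ref{s:cover} we use these ESDs to force the graph to cover a
given graph and to read off the fixed points of the covering
permutations.  The theorems are proved in Section \ref{s:proof}, which
is the only place where \cite{bclv, bcv} is used.  Section \ref{s:cor}
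gives two consequences.  The proofs are by contradiction and do not
exhibit the measure in part 2) of Theorem \ref{t:main}.

\subsection{Notation}
All matrices are real, and their indices are also called vertices.
Inequalities between matrices and the absolute value $|X|$ are
entrywise.  The operator norm is $\|X\|$, the coordinate vectors are
$e_x$, and $J_r$ is the $r\times r$ matrix with all entries $1/r$.  For
symmetric $X$ of order $n$, put $\beta_j(X)=n^{-1}\tr X^j$ and
$\|X\|_2=\beta_2(X)^{1/2}$.  The image of $\mu$ under $t\mapsto a+bt$ is
$S_{a,b}\mu$.

We omit the index of a sequence of matrices.  By taking direct sums of
copies, the orders can always be assumed to tend to infinity.  A
sequence $X$ of symmetric matrices is \emph{bounded} if $\beta_{2j}(X)$
is bounded for each $j$.  It \emph{converges in moments} to a compactly
supported $\mu$ if $\beta_j(X)\to\beta_j(\mu)$ for all $j$.  The
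following standard facts will be used freely.
\begin{itemize}[itemsep=0ex, topsep=1ex]
\item A bounded sequence converges in moments to $\mu$ if and only if
  $\mu_X\to\mu$ weakly.  In that case $n^{-1}\tr f(X)\to\int f\,d\mu$
  for continuous $f$ of polynomial growth.
\item Boundedness passes to sums, to block diagonal parts, to
  compressions onto subspaces of dimension proportional to $n$, and from
  $X$ to any symmetric $X'$ with $|X'|\le X$.
\item Deleting $\delta n$ vertices, or adding a matrix of rank
  $\delta n$, changes the distribution function of the ESD by
  $O(\delta)$.  Bounded sequences with $\|X-X'\|_2\to0$ have the same
  limits.
\item In a bounded sequence, the squared entries of any $o(n)$ rows add
  up to $o(n)$.  This follows from the Cauchy--Schwarz inequality and
  the bound on $\beta_4$.
\end{itemize}

A rational ball in $\Cal P$ has a rational radius and a center with
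finitely many rational atoms of rational mass.  Effectively closed sets
are defined in the same way in finite or countable products of copies of
$\Cal P$ and $[0,1]$.  These spaces are compact and have computable
finite $\eta$-nets.  We use three elementary facts; see \cite{weihrauch}
for background.  First, effective closedness is preserved by computable
intersections, finite unions, and preimages under computable maps, such
as moments and distances.  Second, it is preserved by projections.
Third, there is an algorithm that halts exactly when a given effectively
closed set is empty.  The last two hold because a compact set is covered
by the listed balls only if it is covered by finitely many of them.  All
these operations are uniform, in the sense that a program for the result
can be computed from programs for the data.

\section{Tuning of spectral gap and stationary distribution} \label{s:tune}

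The next result combines the Metropolis rule with the rank one
correction of \cite{chi}.

\begin{prop} \label{p:tune}
  Let $0<\tau<1$ and assume \eqref{e:pi}.  Then $\Cal L(\tau,\pi)$
  contains the closure of $S_\tau\Cal I$, and in particular every
  symmetric probability measure on $[-\tau,\tau]$.  Moreover
  $\Cal L(\tau,\pi)\subset\Cal L\subset\Cal O$, and $\Cal O$ is closed.
\end{prop}

\begin{proof}
  The last sentence is immediate from the definitions.  For the first,
  by a diagonal argument it is enough to attain $\mu_A$, where $A\ge0$
  is symmetric of order $N$ with row sums at most $\tau$.  Sort the $n$
  states by their mass under $\pi_n$.  Set the first two aside and cut
  the rest into consecutive blocks of $N$ states, with fewer than $N$
  left over.  Put $K(x,x)=\tau$ at the first two states.  Within each
  block, identified with the index set of $A$, put
  $K(x,y)=A(x,y)\min\{1,\pi_n(y)/\pi_n(x)\}$.  Let all other entries
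  be 0.

  Then $\pi_n(x)K(x,y)$ is symmetric, the eigenvalues of $K$ lie in
  $[-\tau,\tau]$, and $\tau$ has multiplicity at least 2.  By
  \eqref{e:pi}, the masses within a block have ratios $1+o(1)$ in all
  but $o(n)$ blocks.  Hence $\mu_K\to\mu_A$.  Put
  $q(x)=1-\sum_yK(x,y)>0$ and
  \begin{align*}
    M_n(x,y)=K(x,y)+\frac{q(x)q(y)\pi_n(y)}{\sum_zq(z)\pi_n(z)}.
  \end{align*}
  This matrix is Markov and reversible relative to $\pi_n$.  The added
  term is positive semidefinite of rank one on $L^2(\pi_n)$, so
  $\lambda_i(K)\le\lambda_i(M_n)\le\lambda_{i+1}(K)$ for $i<n$.  Thus
  $\sev(M_n)=\tau$ and $\mu_{M_n}\to\mu_A$.
\end{proof}

\section{Perturbation of small cliques} \label{s:clique}

We need the following classes of tuples of symmetric matrices of a
common order.  For $k\ge0$, let $\Cal C_k$ consist of the tuples
$(X_0,\dots,X_k)$ with zero diagonals and
\begin{align*}
  |X_1|+\dots+|X_k|\le X_0.
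\end{align*}
Thus $\Cal C_0$ consists of the nonnegative symmetric matrices with zero
diagonal.  Let $\Cal B$ consist of the pairs $(X_0,X_1)$ that have the
same diagonal, of arbitrary sign, and satisfy $|X_1(x,y)|\le X_0(x,y)$
for $x\ne y$.  These classes are preserved by direct sums, positive
scaling, deletion of vertices, and conjugation of any $X_i$, $i\ge1$, by
a diagonal matrix of signs.

We treat three cases together.  Each consists of a class $\Cal X$ of
$(k+1)$-tuples, a clique size $r$, and constants $c_0=1,c_1,\dots,c_k$:
\begin{align*}
  &\text{(A)}\quad \Cal X=\Cal C_0,\quad k=0,\quad r=2;\\
  &\text{(B)}\quad \Cal X=\Cal B,\quad k=1,\quad r=3,\quad c_1=-1;\\
  &\text{(C)}\quad \Cal X=\Cal C_k,\quad k\ge1,\quad r=2,\quad c_1=\dots=c_k=1/k.
\end{align*}
Let $F=I_N\otimes(rJ_r-I_r)$ be the adjacency matrix of $N$ disjoint
$r$-cliques.  Its eigenvalues are $r-1$ and $-1$.  For a symmetric
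matrix $B$ of order $rN$, let $B^+$ and $B^-$ be its compressions to the
corresponding eigenspaces.  The matrix $B^+$ is indexed by the cliques,
and its entries are the sums over the $r\times r$ blocks of $B$, divided
by $r$.  When $r=2$, a block $(b_{st})$ of $B$ gives the entries
\begin{align} \label{e:pm}
  \tfrac12\left[b_{11}+b_{22}\pm(b_{12}+b_{21})\right]
\end{align}
of $B^\pm$.  This is the familiar splitting of a two-fold cover into an
unsigned and a signed graph \cite{bilu}.  Given $\nu_i^\pm\in\Cal P$ for
$0\le i\le k$, and $0<\eps\le1$, define
\begin{align} \label{e:Phi}
  \Phi_{i,\eps}=\frac1r\,S_{(r-1)c_i,\,\eps}\,\nu_i^+
  +\frac{r-1}r\,S_{-c_i,\,\eps}\,\nu_i^-.
\end{align}

\begin{prop} \label{p:clique}
  In case {\rm(B)}, assume that all $\nu_i^\pm$ have mean $0$.  Suppose
  that, for arbitrarily small $\eps$, the tuple $(\Phi_{i,\eps})_i$ is a
  limit in moments of members of $\Cal X$.  Then there is a sequence of
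  tuples $(B_0,\dots,B_k)$ of symmetric matrices such that
  \begin{enum}
  \item each tuple satisfies $(c_iF+\eps B_i)_i\in\Cal X$ for some
    $\eps>0$;
  \item each sequence $B_i$ is bounded, and the entries of its diagonal
    blocks are uniformly bounded;
  \item $B_i^\pm$ converges in moments to $\nu_i^\pm$.
  \end{enum}
\end{prop}

In this section, $C$ and the constants in $O(\cdot)$ depend only on $k$.

\begin{lemma} \label{l:clique}
  Fix a sufficiently small $\eps$, with the same assumption in case
  {\rm(B)}.  Let $(H_i)_i\in\Cal X$, of order $n$, converge in moments
  to $(\Phi_{i,\eps})_i$.  For large $n$, one can delete at most
  $C\eps n$ vertices, reorder the rest, and conjugate $H_1,\dots,H_k$ by
  diagonal matrices of signs, so that all entries in the diagonal blocks
  of $H_i-c_iF$ are $O(\eps)$.
\end{lemma}

\begin{proof}
  The polynomial $q_i(t)=t^2-(r-2)c_it-(r-1)c_i^2$ has roots $(r-1)c_i$
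  and $-c_i$, so $|q_i|\le4\eps$ on the support of $\Phi_{i,\eps}$.
  Hence $n^{-1}\tr\,(q_i(H_i)^2-16\eps^2)_+\to0$.  All but $o(n)$
  vertices $x$ are therefore \emph{typical}, meaning that
  \begin{align} \label{e:typical}
    \|q_i(H_i)e_x\|\le5\eps,\qquad 0\le i\le k.
  \end{align}
  Let $h_x$ be the common value of the $H_i(x,x)$, which is 0 in cases
  (A) and (C).  For typical $x$ we have $H_i^2(x,x)=O(1)$, since
  $t^2\le C(1+q_i(t)^2)$, and
  \begin{align} \label{e:diag}
    |H_i^2(x,x)-(r-2)c_ih_x-(r-1)c_i^2|\le5\eps.
  \end{align}

  In case (B), put $g_x=H_0^2(x,x)-H_1^2(x,x)$, which is a sum of the
  nonnegative terms $H_0(x,y)^2-H_1(x,y)^2$.  By \eqref{e:diag},
  $|g_x-2h_x|\le10\eps$ for typical $x$.  So only $o(n)$ vertices have
  $h_x<-5\eps$.  Deleting them does not change the limits, and we may
  assume from the outset that there are none.  Since the $\nu_i^\pm$
  have mean 0, the average of $g_x$ tends to
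  $\beta_2(\Phi_{0,\eps})-\beta_2(\Phi_{1,\eps})\le\eps^2$.  Thus
  $g_x\le\eps$ for all but $2\eps n$ vertices.

  Call $x$ \emph{good} if it is typical, the sum of $H_0(x,y)^2$ over
  atypical $y$ is at most $\eps$, and, in case (B), $g_x\le\eps$.  All
  but $3\eps n$ vertices are good.  A good $x$ satisfies
  \begin{align} \label{e:entry}
    h_x=O(\eps),\qquad H_0(x,y)^2\le1+O(\eps)\quad\text{for all }y\ne x.
  \end{align}
  Only the second bound, in case (B) and for typical $y$, needs an
  argument.  The matrix $G=I-H_1$ satisfies $G^2=3G+q_1(H_1)$.  Since
  $h_x,h_y\ge-5\eps$, both $G^2(x,x)$ and $G^2(y,y)$ are at most
  $3+O(\eps)$.  By the Cauchy--Schwarz inequality so is $|G^2(x,y)|$.
  Hence $|H_1(x,y)|\le1+O(\eps)$, and it remains to use
  $H_0(x,y)^2\le H_1(x,y)^2+g_x$.

  Now let $H=H_0+5\eps I\ge0$, which satisfies \eqref{e:typical} with a
  larger constant.  Fix a good $x$ and put
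  $d=\sum_{y\ne x}H(x,y)^2=r-1+O(\eps)$.  Since $(r-2)^2=r-2$, and since
  $H^2(y,y)\ge r-1-O(\eps)$ for typical $y$,
  \begin{align*}
    (r-2)d+O(\eps)=\sum_{z\ne x}H^2(x,z)^2
    &\ge\sum_{y\ne x}H(x,y)^2\left[H^2(y,y)-H(x,y)^2\right]\\
    &\ge(r-1)d-\sum_{y\ne x}H(x,y)^4-O(\eps).
  \end{align*}
  That is, $\sum_{y\ne x}H(x,y)^2[1-H(x,y)^2]\le O(\eps)$.  Call
  $y\ne x$ a \emph{mate} of $x$ if $H(x,y)^2>1/2$.  By \eqref{e:entry},
  each mate has $H(x,y)=1+O(\eps)$, and the other squared entries of the
  row add up to $O(\eps)$.  So $x$ has exactly $r-1$ mates.

  Keep the good vertices whose mates are all good.  A mate of a good
  vertex is typical, and a typical vertex has $O(1)$ mates, so
  $O(\eps n)$ vertices are lost.  If $r=3$ and $y,z$ are the mates of a
  kept vertex $x$, then
  \begin{align*}
    H(y,z)=H^2(y,z)+O(\eps)\ge H(y,x)H(x,z)-O(\eps),
  \end{align*}
  so $y$ and $z$ are mates.  Therefore, for either value of $r$, the
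  kept vertices split into $r$-cliques of mates.

  Let $T$ be the block of $H_i$ on one clique.  As $|H_i|\le H_0$ off
  the diagonal, the squared entries of $H_i$ between the clique and its
  complement add up to $O(\eps)$.  So \eqref{e:typical} gives
  $q_i(T)=O(\eps)$.  The diagonal of this relation shows that each
  off-diagonal entry of $T$ is $\pm c_i+O(\eps)$.  When $r=3$, its
  off-diagonal part shows that the product of the three entries has the
  sign of $c_i$.  A conjugation by signs then makes all of them
  $c_i+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:clique}]
  Fix a small $\eps$ as in the hypothesis and apply Lemma
  \ref{l:clique}.  On the kept vertices put $B_i=(H_i-c_iF)/\eps$.  This
  is a bounded sequence, and its block diagonal part has norm at most
  $C$.  We first show that, along a subsequence,
  \begin{align} \label{e:uniform}
    \limsup\beta_{2j}(B_i)\le C^{2j}\quad\text{for all }j,
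  \end{align}
  where, as always, $C$ does not depend on $\eps$.

  Let $\tilde B_i$ be $B_i$ with its diagonal blocks removed, and let
  $R=\tilde B_0^+\ge0$.  The matrix $B_0^+$ is a compression of
  $(H_0-(r-1)I)/\eps$, with $H_0$ the matrix before deletion.  The limit
  of the latter is carried by $(-\infty,1]$.  By interlacing, $R$ has
  only $o(n)$ eigenvalues above $C$.  Along a subsequence, $\mu_R$
  converges weakly, with all its moments, to a measure carried by
  $(-\infty,C]$.  The odd moments of this measure are nonnegative, so it
  is carried by $[-C,C]$.  Since
  $|\tilde B_i|\le\tilde B_0\le r^2R\otimes J_r$, we get
  \eqref{e:uniform}.

  By \eqref{e:uniform}, $B_i$ differs by a matrix of rank $o(n)$ from a
  symmetric matrix $B$ with $\|B\|=O(1)$.  Let $P=I_N\otimes J_r$,
  $Q=I-P$ and $\Omega=(PBQ-QBP)/(rc_i)$.  Then $\Omega$ is antisymmetric
  and, since $F=rP-I$,
  \begin{align*}
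    e^{\eps\Omega}(c_iF+\eps B)e^{-\eps\Omega}
    =c_iF+\eps(PBP+QBQ)+O(\eps^2)
  \end{align*}
  in operator norm.  So the eigenvalues of $c_iF+\eps B$ are, up to
  $O(\eps^2)$, those of $(r-1)c_i+\eps B^+$ and of $-c_i+\eps B^-$.  The
  deletion changed the distribution function of $\mu_{H_i}$ by
  $O(\eps)$.  Comparing with \eqref{e:Phi}, the L\'evy distance between
  $\mu_{B_i^\pm}$ and $\nu_i^\pm$ is $O(\eps)$ for large $n$.  Now let
  $\eps\to0$ and take a diagonal sequence, which by \eqref{e:uniform}
  can be chosen to be bounded.
\end{proof}

\section{From one ESD to several} \label{s:color}

For a class $\Cal X$ of $(k+1)$-tuples, let
$\Cal I(\Cal X)\subset\Cal P^{k+1}$ be the set of tuples of ESDs of
those members in which every $|X_i|$ has row sums at most 1.  Let
$\Cal O(\Cal X)$ be the set of tuples in $\Cal P^{k+1}$ that are limits
in moments of members of $\Cal X$.  An \emph{envelope} of $\Cal X$ is an
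effectively closed set $\Cal K$ with
$\Cal I(\Cal X)\subset\Cal K\subset\Cal O(\Cal X)$.

\begin{prop} \label{p:color}
  Suppose an effectively closed set lies between $\Cal I$ and $\Cal O$.
  Then the classes $\Cal C_k$ have envelopes, uniformly in $k$.
\end{prop}

\begin{proof}
  Intersecting the given set with $\{\beta_1=0\}$ yields an envelope of
  $\Cal C_0$.  Indeed, if a bounded sequence of nonnegative matrices has
  $\beta_1\to0$, then its diagonal part tends to 0 in $\|\cdot\|_2$ and
  can be removed.

  Cases (A), (B) and (C) will turn an envelope $\Cal K$ of $\Cal X$ into
  an envelope of $\Cal X'=\Cal B$, $\Cal C_1$ and $\Cal C_{k+1}$,
  respectively.  Given $X\in\Cal X'$, define $Y_i^\pm$ by
  \begin{align*}
    &\text{(A)}\quad (Y_0^+,Y_0^-)=(X_0,-X_1);\\
    &\text{(B)}\quad (Y_i^+,Y_i^-)=(X_i,0),\quad i=0,1;\\
    &\text{(C)}\quad (Y_0^+,Y_0^-)=(X_0,X_{k+1}),\qquad
      (Y_i^+,Y_i^-)=(X_i,0),\quad 1\le i\le k.
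  \end{align*}
  Given a tuple $\nu$ of measures, define $\nu_i^\pm$ by the same table,
  reading $\nu_i$ for $X_i$, $S_{-1}\nu_1$ for $-X_1$, and $\delta_0$
  for 0.  Let $\Cal K'$ be the set of $\nu$ such that
  \begin{align*}
    (S_{1/5}\Phi_{i,\eps})_i\in\Cal K\quad\text{for }\eps=1,\tfrac12,\tfrac13,\dots
  \end{align*}
  and, in cases (B) and (C), all $\nu_i$ have mean 0.  This set is
  effectively closed, uniformly in $\Cal K$ and $k$.

  To see that $\Cal I(\Cal X')\subset\Cal K'$, take $X\in\Cal X'$ with
  absolute row sums at most 1 and put
  \begin{align*}
    H_i=c_iF+\eps\left[Y_i^+\otimes J_r+Y_i^-\otimes(I_r-J_r)\right].
  \end{align*}
  Its ESD is exactly $\Phi_{i,\eps}$, and $|H_i|$ has row sums at most
  5.  It remains to check that $(H_i)_i\in\Cal X$, which is immediate in
  case (B).  For $r=2$, each block of the matrix in brackets has
  diagonal entries $(Y_i^++Y_i^-)/2$ and off-diagonal entries
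  $(Y_i^+-Y_i^-)/2$.  In case (A), the claim follows from the definition
  of $\Cal B$ and $1+\eps X_0(x,x)\ge0$.  In case (C), it follows from
  $\sum_{i=1}^k|X_i|\le X_0\pm X_{k+1}$.

  Conversely, let $\nu\in\Cal K'$ and take $B_i$ from Proposition
  \ref{p:clique}.  Outside the diagonal blocks,
  $\sum_{i\ge1}|B_i|\le B_0$.  We show that $\nu\in\Cal O(\Cal X')$.
  For two uniformly bounded quantities attached to the cliques, write
  $a\approx b$ if the average of $|a-b|$ over the cliques tends to 0.

  (A) The matrix $B_0$ has zero diagonal.  By \eqref{e:pm},
  $(B_0^+,-B_0^-)$ belongs to $\Cal B$, and it converges to $\nu$.

  (B) Off the diagonal, $|B_1^+|\le B_0^+$.  So it suffices to show that
  the diagonals can be removed.  Let $T_0,T_1$ be the blocks of
  $B_0,B_1$ on one clique, and let $s_0,s_1$ be the corresponding
  diagonal entries of $B_0^+,B_1^+$.  The two blocks have the same trace
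  $s$.  Since $s-s_i$ is the trace of a diagonal block of $B_i^-$, and
  $\|B_i^-\|_2\to0$, we have $s_0\approx s\approx s_1$.  For $x\ne y$ in
  the clique, the inequality $|-1+\eps T_1(x,y)|\le1+\eps T_0(x,y)$
  gives $T_0(x,y)+T_1(x,y)\ge0$.  Summing,
  \begin{align*}
    0\le3(s_0+s_1)-2s\approx4s_0.
  \end{align*}
  The average of $s_0$ tends to $\beta_1(\nu_0)=0$.  Hence
  $s_0\approx s_1\approx0$.

  (C) On a clique, the block of $B_i$ has zero diagonal and an
  off-diagonal entry $b_i$, so the diagonal entry of $B_i^\pm$ is
  $\pm b_i$.  For $i\ge1$ we have $\|B_i^-\|_2\to0$, and so
  $b_i\approx0$.  The inequality $\sum_{i\ge1}|1/k+\eps b_i|\le1+\eps b_0$
  gives $b_0\ge\sum_{i\ge1}b_i$.  The average of $b_0$ tends to 0, so
  $b_0\approx0$ too.  Off the diagonal, \eqref{e:pm} yields
  $\sum_{i\ge1}|B_i^+\pm B_i^-|\le B_0^+\pm B_0^-$ for both signs.
  Therefore
  \begin{align*}
    \sum_{i\ge1}|B_i^+|+|B_0^-|\le X_0:=B_0^++\sum_{i\ge1}|B_i^-|
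  \end{align*}
  off the diagonal.  For $i\ge1$, the sequence $|B_i^-|$ tends to 0 in
  $\|\cdot\|_2$.  It is bounded, being dominated by $B_0^+$ off the
  diagonal.  Thus $(X_0,B_1^+,\dots,B_k^+,B_0^-)$, with the diagonals
  removed, belongs to $\Cal C_{k+1}$ and converges to $\nu$.
\end{proof}

\section{Graph covers determined by ESD} \label{s:cover}

For a permutation $\sigma$ of a finite set, let $\fix(\sigma)$ be the
fraction of points that it fixes.  Let $m\ge2$, and let $g=(g_{ab})$ be
an $m\times m$ array of permutations of $\{1,\dots,N\}$.  A
\emph{square} $Q$ is a choice of two rows $a,a'$ and two columns $b,b'$.
Put
\begin{align} \label{e:square}
  \chi_Q(g)=\fix\left(g_{ab}\,g_{a'b}^{-1}\,g_{a'b'}\,g_{ab'}^{-1}\right).
\end{align}
Let $\Cal T_m$ be the closure of the set of vectors
$\chi(g)=(\chi_Q(g))_Q$, over all $N$ and all $g$.

\begin{prop} \label{p:cover}
  If the classes $\Cal C_k$ have envelopes uniformly in $k$, then
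  $\Cal T_m$ is effectively closed, uniformly in $m$.
\end{prop}

Number the edges of the complete bipartite graph $K_{m,m}$ from 1 to
$m^2$.  Put $L=2^{m^2+1}+1$ and replace the $i$th edge by a path of odd
length $L+2^i$.  The resulting graph $G$ is bipartite, with two sides of
equal size.  Each square $Q$ gives a cycle of $G$.  The lengths $L_Q$ of
these cycles are distinct and less than $5L$.  Along each path, assign
to the edges $\alpha$ the numbers $W_\alpha^0=1/m,\ 1-1/m,\ \dots,\ 1/m$
in alternation.  They add up to 1 at every vertex.

A \emph{cover} of $G$ has a set $V_t$ of $N$ vertices for each
$t\in V(G)$, and a perfect matching between $V_s$ and $V_t$ for each
edge $\alpha=\{s,t\}$.  We say that the vertices in $V_t$ have type $t$
and that the edges of this matching have color $\alpha$.  Composing the
matchings along the paths gives an array $g$, and every array arises in
this way.

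\begin{lemma} \label{l:read}
  Let $Z$ be the adjacency matrix of a cover with array $g$, where the
  edges of color $\alpha$ have weight $(W_\alpha^0)^{1/2}$.  Then
  $\chi(g)=\Lambda(\mu_Z)$, where $\Lambda$ is an affine function of the
  first $5L$ moments whose coefficients are computable from $m$.
\end{lemma}

\begin{proof}
  After backtracks are erased cyclically, a closed walk in $G$ of length
  $j\le5L$ is either empty or goes once around the cycle of a square
  $Q$.  Indeed, any other outcome would run through at least six of the
  paths, counted with multiplicity.  The fraction of lifts of the walk
  that are closed is 1 or $\chi_Q(g)$, respectively.  Hence
  $\beta_j(Z)=a_j+\sum_Qa_{j,Q}\chi_Q(g)$ with computable coefficients.
  Here $a_{j,Q}=0$ for $j<L_Q$ and $a_{j,Q}>0$ for $j=L_Q$.  The
  equations with $j\in\{L_Q\}$ form an invertible triangular system.
\end{proof}

To recognize covers from their spectra, we add a private color $t$ for
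each $t\in V(G)$ and put $W_t^0=0$.  There are now $k=|E(G)|+|V(G)|$
colors.  Let $\Sigma_t$ consist of the color $t$ and the edges of $G$ at
$t$.  For numbers $W_\alpha$ indexed by the colors, write
$W(\Sigma)=\sum_{\alpha\in\Sigma}W_\alpha$ and
$w_\alpha=W_\alpha^{1/2}$.

\begin{lemma} \label{l:weights}
  Given a rational $\eta\in(0,1]$, one can compute positive rationals
  $W_\alpha$ and $d_1<d_2$ such that
  $|w_\alpha-(W_\alpha^0)^{1/2}|<\eta$ for all colors, $W(\Sigma_t)=d_i$
  for $t$ on the $i$th side of $G$, and $W(\Sigma)\notin[d_1,d_2]$ for
  every other set $\Sigma$ of colors.
\end{lemma}

\begin{proof}
  Regard $d_1$ and $W_\alpha$, $\alpha\in E(G)$, as free variables, and
  put $W_t=d_1-\sum_{\alpha\in E(G),\,\alpha\ni t}W_\alpha$.  Positivity
  and closeness to $W^0$ hold on a nonempty open set.  The linear form
  $W(\Sigma)-d_1$ vanishes identically only if $\Sigma$ contains exactly
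  one private color $t$, and then only if $\Sigma=\Sigma_t$.  Choose a
  rational point of the open set at which none of the other forms
  vanishes.  Then add a sufficiently small rational $d_2-d_1>0$ to $W_t$
  for every $t$ on the second side.  Since suitable numbers exist, they
  can be found by search.
\end{proof}

Fix such numbers.  A \emph{decorated cover} is a cover together with a
perfect matching of color $t$ inside each $V_t$, where each edge of
color $\alpha$ has weight $w_\alpha$.  The fraction of vertices that
meet color $\alpha$ is $\theta_\alpha=2/|V(G)|$ for $\alpha\in E(G)$,
and $\theta_\alpha=1/|V(G)|$ for private $\alpha$.  The weight of a walk
is the product of the weights of its steps.  Let $b_j$ be the total
weight per vertex of the closed walks of length $j$ that reduce to a
point when backtracks are erased.  It is computable and is the same for
all decorated covers.  In particular,
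\begin{align*}
  b_2=\sum_\alpha\theta_\alpha W_\alpha=\frac{d_1+d_2}2,\qquad
  b_4=d_1^2+d_2^2-\sum_\alpha\theta_\alpha W_\alpha^2.
\end{align*}
Consider the following conditions on a tuple
$\nu=(\nu_0,(\nu_\alpha)_\alpha)$ of compactly supported measures:
\begin{align} \label{e:force}
  \nu_\alpha=(1-\theta_\alpha)\delta_0
  +\frac{\theta_\alpha}2(\delta_{w_\alpha}+\delta_{-w_\alpha}),
  \qquad \beta_j(\nu_0)=b_j\quad\text{for }j=2,4,6.
\end{align}

\begin{lemma} \label{l:force}
  Suppose $\nu$ satisfies \eqref{e:force} and is a limit in moments of
  members of $\Cal C_k$.  Then $\nu_0$ is a limit in moments of
  adjacency matrices of decorated covers.
\end{lemma}

\begin{proof}
  Let $(X_0,(X_\alpha)_\alpha)$, of order $n$, converge to $\nu$, and
  put $Y_\alpha=|X_\alpha|$.  Since $X_0\ge\sum Y_\alpha$ and
  $\beta_2(X_0)-\sum\beta_2(Y_\alpha)\to0$,
  \begin{align} \label{e:second}
    \Big\|X_0-\sum_\alpha Y_\alpha\Big\|_2\to0,\qquad
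    n^{-1}\tr Y_\alpha Y_\gamma\to0\quad\text{for }\alpha\ne\gamma.
  \end{align}

  We next use the fourth moment to assign types.  Put
  $u_\alpha(x)=X_\alpha^2(x,x)=Y_\alpha^2(x,x)$ and
  $p_\alpha(x)=\min\{1,u_\alpha(x)/W_\alpha\}$.  Choose $x$ uniformly at
  random.  Given $x$, form a set $\Sigma$ by including each color
  $\alpha$ independently with probability $p_\alpha(x)$.  Since
  $n^{-1}\tr\,(X_\alpha^2-W_\alpha)_+\to0$, we have
  $\mean|u_\alpha-W_\alpha p_\alpha|\to0$.  Thus
  $\mean p_\alpha\to\theta_\alpha$ and $\mean W(\Sigma)\to(d_1+d_2)/2$.
  Dropping nonnegative terms, and summing over ordered pairs,
  \begin{align*}
    \beta_4(X_0)
    &\ge\sum_\alpha\beta_4(Y_\alpha)
      +2\sum_{\alpha\ne\gamma}\mean[u_\alpha u_\gamma]\\
    &\ge\sum_\alpha\beta_4(Y_\alpha)+2\mean[W(\Sigma)^2]
      -2\sum_\alpha W_\alpha^2\mean p_\alpha\\
    &=b_4+\sum_\alpha\left[\beta_4(Y_\alpha)-\beta_4(X_\alpha)\right]
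      +2\mean\left[(W(\Sigma)-d_1)(W(\Sigma)-d_2)\right]+o(1).
  \end{align*}
  Each bracket in the last line is nonnegative, the final one by Lemma
  \ref{l:weights}.  As $\beta_4(X_0)\to b_4$, it follows that
  $\beta_4(Y_\alpha)\to\theta_\alpha W_\alpha^2$, and that $\Sigma$ is
  one of the sets $\Sigma_t$ with probability tending to 1.

  No two of the $\Sigma_t$ differ in just one color.  Resampling the
  membership of $\alpha$ in $\Sigma$ therefore shows that
  $\mean[p_\alpha(1-p_\alpha)]\to0$.  So all but $o(n)$ vertices $x$
  have a type $t$, in the sense that $u_\alpha(x)=W_\alpha+o(1)$ for
  $\alpha\in\Sigma_t$ and $u_\alpha(x)=o(1)$ otherwise.  The private
  colors show that each type has frequency $1/|V(G)|+o(1)$.  Also
  $\mean[u_\alpha^2]\ge\theta_\alpha W_\alpha^2-o(1)$, while
  \begin{align*}
    \beta_4(Y_\alpha)
    \ge\mean\Big[2u_\alpha^2-\sum_yY_\alpha(x,y)^4\Big]
    \ge\mean[u_\alpha^2]
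      +\mean\Big[u_\alpha\big(u_\alpha-\max_yY_\alpha(x,y)^2\big)\Big].
  \end{align*}
  Hence, for all but $o(n)$ vertices $x$ of type $t$ and each
  $\alpha\in\Sigma_t$, row $x$ of $Y_\alpha$ is within $o(1)$ of
  $w_\alpha e_y$ for some partner $y$.  By \eqref{e:second}, the
  partners of $x$ for different colors are distinct, again with $o(n)$
  exceptions.

  Join each nonexceptional vertex to its nonexceptional partners, using
  an edge of color $\alpha$ and weight $w_\alpha$ for the partner of
  color $\alpha$.  This defines a simple graph of bounded degree.  The
  exceptional rows and columns carry squared weight $o(n)$.  So the
  adjacency matrix $Y$ of the graph satisfies $\|X_0-Y\|_2\to0$ and
  converges in moments to $\nu_0$.  All but $o(n)$ vertices of type $t$
  meet exactly one edge of each color in $\Sigma_t$.

  An edge of color $\{s,t\}$ may still join two vertices of the same
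  type.  Call such an edge \emph{folded}.  The sixth moment excludes
  these edges.  A closed walk of length 6 that reduces to a point
  traces, in the universal cover, either a star or a path with three
  edges.  Up to $o(n)$, the total weight of the walks of the first kind
  is determined by the frequencies of the types.  Let $W_{xy}=Y(x,y)^2$
  and $d(x)=\sum_yW_{xy}$.  The walks of the second kind have total
  weight
  \begin{align*}
    &6\sum_{\{x,y\}}W_{xy}(d(x)-W_{xy})(d(y)-W_{xy})\\
    &\qquad=3\sum_x\sum_yW_{xy}(d(x)-W_{xy})^2
    -3\sum_{\{x,y\}}W_{xy}(d(x)-d(y))^2.
  \end{align*}
  The first sum on the right is again determined by the frequencies.  In
  the second, with $o(n)$ exceptions, $|d(x)-d(y)|$ equals 0 on private
  and folded edges and $d_2-d_1$ on all other edges.  Comparing with a
  decorated cover,
  \begin{align*}
    \beta_6(Y)\ge b_6+\frac{3(d_2-d_1)^2}n
    \sum_{\{x,y\}\text{ folded}}W_{xy}+o(1).
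  \end{align*}
  So there are $o(n)$ folded edges.  Remove them, trim the types to a
  common even size, and complete the matchings.  This changes $o(n)$
  vertices and edges and produces a decorated cover.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cover}]
  Let $\Cal K_k$ be the envelope of $\Cal C_k$, and put $\rho=2m+2$.
  The adjacency matrix $Y$ of a decorated cover with array $g$ has row
  sums at most $\rho$.  It also satisfies $\|Y-Z\|\le\rho\eta$, with $Z$
  as in Lemma \ref{l:read}.  Hence there is an integer $K$, computable
  from $m$ and independent of $\eta$, such that
  \begin{align} \label{e:approx}
    \|\Lambda(\mu_Y)-\chi(g)\|\le K\eta.
  \end{align}
  Let $\Cal T$ be the set of vectors $\chi$, with coordinates in
  $[0,1]$, having the following property.  For every
  $\eta=1,\frac12,\frac13,\dots$, there is $\nu\in S_\rho\Cal K_k$ that
  satisfies \eqref{e:force}, with the weights computed in Lemma
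  \ref{l:weights}, and $\|\Lambda(\nu_0)-\chi\|\le K\eta$.  As a
  computable intersection of projections of effectively closed sets,
  $\Cal T$ is effectively closed, uniformly in $m$.  We claim that
  $\Cal T=\Cal T_m$.

  If $\chi\in\Cal T$, then by Lemma \ref{l:force} and \eqref{e:approx},
  $\chi$ is within $2K\eta$ of $\Cal T_m$ for every $\eta$.  So
  $\chi\in\Cal T_m$.

  Conversely, fix $g$ and $\eta$.  Take a large even number of disjoint
  copies of a cover with array $g$, and choose the private matchings
  uniformly at random.  Let $n$ be the number of vertices.  A cycle of
  length at most 6 must use $j\ge1$ private edges.  There are $O(n^j)$
  candidates for it, each present with probability $O(n^{-j})$.  So the
  matchings can be chosen to create $O(1)$ such cycles.  The adjacency
  matrix and its color classes form a member of $\Cal C_k$ with row sums
  at most $\rho$.  Any subsequential limit $\nu$ of their ESDs lies in
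  the closed set $S_\rho\Cal K_k$ and satisfies \eqref{e:force}.  By
  \eqref{e:approx}, $\chi(g)\in\Cal T$.  Since $\Cal T$ is closed,
  $\Cal T_m\subset\Cal T$.
\end{proof}

\section{Noncomputability of the limits of ESD} \label{s:proof}

A \emph{test} consists of finitely many generators, words
$u_1,\dots,u_l$ in the free group on them, and a function
$\varphi:\{\pm1\}^l\to\mathbb Q\cap[0,1]$.  Let $\sigma$ be an action of
the free group on a nonempty finite set.  Put $\xi_i(x)=1$ if
$\sigma(u_i)$ fixes $x$, and $\xi_i(x)=-1$ otherwise.  Let
$\val(\sigma)$ be the average of $\varphi(\xi_1(x),\dots,\xi_l(x))$ over
$x$.  The \emph{sofic value} of the test is $\sup_\sigma\val(\sigma)$.
The subgroup tests of \cite{bclv} are of this form.  It is shown there,
using \cite{bcv}, that approximating their sofic value is as hard as the
halting problem.  We need only the following consequence.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick] \label{t:bclv}
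  No algorithm, given a test and a rational $\eta>0$, computes the sofic
  value with error at most $\eta$.
\end{theorem}

The next lemma rewrites a test in terms of squares.  Recording bits by
means of an involution without fixed points is a device that also
appears in \cite{bclv}.

\begin{lemma} \label{l:test}
  From a test one can compute $m$, finitely many rational affine
  equations, and a rational affine function $\ell$, such that the sofic
  value is the maximum of $\ell$ over the points of $\Cal T_m$ that
  satisfy the equations.
\end{lemma}

\begin{proof}
  We first express the value through fixed points of single words.  Add
  generators $\iota,z_1,\dots,z_l$.  Write $\fix(u)$ for
  $\fix(\sigma(u))$, and impose, for all $i$,
  \begin{align} \label{e:bits}
    \begin{gathered}
      \fix(\iota)=\fix(\iota u_i)=0,\qquad
      \fix(\iota^2)=\fix(z_i)+\fix(\iota z_i)=1,\\
      \fix(z_i^{-1}u_i)=\fix(z_i)=\fix(u_i).
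    \end{gathered}
  \end{align}
  Every action of the original generators on a set $V$ gives a solution
  with the same value on $V\times\{0,1\}$.  The original generators act
  on the first coordinate, $\iota$ flips the second, and $z_i$ flips the
  second exactly where $u_i$ moves the first.

  Conversely, suppose \eqref{e:bits} holds up to $o(1)$ along a sequence
  of actions, and ignore a fraction $o(1)$ of the points.  By the first
  line, $\iota$ splits the points into pairs, each $z_i$ fixes or swaps
  each pair, and $u_ix\ne\iota x$.  Then $z_i^{-1}u_i$ fixes $x$ exactly
  when $z_i$ and $u_i$ both do.  By the second line, $z_i$ and $u_i$
  have the same fixed points.  So $z_I=\prod_{i\in I}z_i$ fixes $x$
  exactly when $\prod_{i\in I}\xi_i(x)=1$.  Expand
  $\varphi=\sum_I\varphi_I\prod_{i\in I}\xi_i$ with rational
  $\varphi_I$.  Then
  \begin{align} \label{e:value}
    \val(\sigma)=\sum_I\varphi_I\,[2\fix(z_I)-1]+o(1).
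  \end{align}

  It remains to express fixed points of words through squares.  Let $U$
  be a finite set of reduced words that is closed under taking prefixes
  and contains the generators, their inverses, and the words in
  \eqref{e:bits} and \eqref{e:value}.  We label some cells of an array
  by words.  Form a triple $(u,s,us)$ for each nonempty word $us\in U$
  with last letter $s$, and a triple $(s,s^{-1},1)$ for each generator
  $s$.  For each triple $(u,v,w)$, take two new rows and two new columns
  and label their four common cells
  $\left(\begin{smallmatrix}u&w\\1&v\end{smallmatrix}\right)$.  For each
  two of these cells that have the same label and lie in different rows,
  take a new column and repeat the label in those two rows.  Add empty
  rows or columns to make the array square.  Finally add a row 0 and a
  column 0 with all cells labeled 1.  This determines $m$.  Impose
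  $\chi_Q=1$ for every fully labeled square $Q$ whose labels, multiplied
  as in \eqref{e:square}, give the identity of the free group.

  Any action $\sigma$ gives a solution, by putting $\sigma(u)$ in the
  cells labeled $u$ and the identity in the empty cells.  Conversely,
  suppose a sequence of arrays satisfies these equations up to $o(1)$.
  Multiplying a row on the left, or a column on the right, by a
  permutation does not change $\chi$.  So we may assume that row 0 and
  column 0 contain only the identity.  The squares through row 0 or
  column 0 then show that cells with the same label agree outside a
  fraction $o(1)$ of the points.  For each generator $s$, let
  $\sigma(s)$ be the content of a cell labeled $s$.  By the squares of
  the triples and induction on length, a cell labeled $u$ agrees with
  $\sigma(u)$ in the same sense.

  Thus $\fix(\sigma(u))=\chi_{Q(u)}+o(1)$, where $Q(u)$ is the square
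  spanned by the cell $(0,0)$ and a cell of a triple labeled $u$.
  Substitute $\chi_{Q(u)}$ for $\fix(u)$ in \eqref{e:bits} to get the
  remaining equations, and in \eqref{e:value} to get $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:core}]
  Suppose $\Cal K$ exists, and fix a rational $b'\in(0,b]$.  The set
  $\{\mu\in\Cal P:S_{b'}\mu\in\Cal K\}$ is effectively closed and lies
  between $\Cal I$ and $\Cal O$.  By Propositions \ref{p:color} and
  \ref{p:cover}, $\Cal T_m$ is effectively closed, uniformly in $m$.

  Take a test and a rational $a$.  By Lemma \ref{l:test}, the sofic
  value is less than $a$ exactly when no point of $\Cal T_m$ satisfies
  the equations together with $\ell\ge a$.  This says that an
  effectively closed set is empty.  So an algorithm lists all strict
  rational upper bounds on the sofic value.  Enumerating finite actions
  gives lower bounds that approach the value.  Running both lists until
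  they are within $\eta$ of each other contradicts Theorem \ref{t:bclv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
  By Proposition \ref{p:tune}, $S_b\Cal I\subset\Cal L'$ for some $b>0$,
  and the closure of $\Cal L'$ lies in $\Cal O$.  If the distance to
  $\Cal L'$ were computable, its zero set would be effectively closed,
  contrary to Theorem \ref{t:core}.  This proves 1).  The inequalities
  in 2) define an effectively closed set that contains $S_b\Cal I$.  By
  Theorem \ref{t:core}, it has a point outside $\Cal O$, and hence
  outside $\Cal L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trace}]
  Suppose the valid polynomials for one of the three families can be
  listed.  Let $\Cal K$ be the set of $\mu\in\Cal P$ with
  $\int f\,d\mu\ge0$ for all of them.  It is effectively closed.  It
  contains $S_{1/2}\Cal I$, by Proposition \ref{p:tune} with uniform
  $\pi_n$.  It is enough to show that $\Cal K\subset\Cal O$.

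  Let $\mu\notin\Cal O$.  For some $j$, the vector of its first $j$
  moments lies outside the closure of the set of vectors
  $(\beta_1(A),\dots,\beta_j(A))$, with $A\ge0$ symmetric.  Direct sums
  show that this closure is convex.  So there is a real polynomial $f$
  of degree at most $j$ with $\tr f(A)\ge0$ for all such $A$ and
  $\int f\,d\mu<0$.  Add a small rational multiple of $1+t^{2j}$, and
  then round the coefficients of $f$ with a much smaller error.  This
  gives a rational polynomial with the same two properties.  It is valid
  for all three families, so $\mu\notin\Cal K$.
\end{proof}

\section{Two consequences for finite approximation} \label{s:cor}

The first consequence concerns the number of states that a design may
require.  Let $N(j)$ be the least integer such that the ESD of every
reversible Markov matrix is within $1/j$ of the ESD of one of order at
most $N(j)$.  It is finite because $\Cal P$ is compact.

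\begin{cor}
  No computable function is an upper bound for $N(j)$.
\end{cor}

\begin{proof}
  Suppose $N(j)\le N'(j)$ with $N'$ computable.  Consider the
  $\mu\in\Cal P$ that, for each $j$, are within $1/j$ of the ESD of a
  symmetric $A\ge0$ with $\|A\|\le1$ and order at most $N'(j)$.  They
  form an effectively closed set between $\Cal L$ and $\Cal O$, contrary
  to Theorem \ref{t:core}.
\end{proof}

The limiting moments in \cite{chi} are expected return probabilities of
a killed random walk on a Galton--Watson tree.  More generally, consider
a unimodular random rooted graph \cite{aldous}, loops allowed, with
nonnegative symmetric edge weights whose sum at each vertex is at most
1.  The weights define a killed random walk.  Its expected return
probabilities are the moments of a measure in $\Cal P$, the expected
spectral measure.  By \cite{bclv, bcv}, some unimodular networks are not
local limits of finite ones.  The next result shows that the spectral
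measure alone can witness this, even when the finite matrices may have
arbitrary degrees and weights.

\begin{cor}
  There is a unimodular random graph as above, with bounded degrees and
  finitely many rational edge weights, whose expected spectral measure
  is not in $\Cal O$.  In particular, this measure is not a limit of
  ESDs of reversible Markov matrices.
\end{cor}

\begin{proof}
  Let $\Cal U_D$ be the set of expected spectral measures of the graphs
  whose weights are multiples of $1/D$.  Such graphs have degrees at
  most $D$.  Their laws are specified by the probabilities of the finite
  rooted balls.  These are subject to a computable list of linear
  equations, which express consistency and the mass transport principle
  for functions of finite balls.  Each moment is a finite linear
  combination of the probabilities.  By projection, $\Cal U_D$ is
  effectively closed, uniformly in $D$.  So is the set $\Cal K$ of
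  measures that are within $D^{-1/2}$ of $\Cal U_D$ for every $D$.

  Let $A\ge0$ be symmetric with row sums at most 1.  Round its entries
  down to multiples of $1/D$ to get $A'$.  Then
  $\|A-A'\|_2^2\le1/D$ and $\mu_{A'}\in\Cal U_D$.  By the
  Hoffman--Wielandt inequality, $\mu_A\in\Cal K$.  Thus
  $\Cal I\subset\Cal K$, and Theorem \ref{t:core} gives
  $\Cal K\not\subset\Cal O$.  As $\Cal O$ is closed, some $\Cal U_D$ is
  not contained in $\Cal O$.
\end{proof}

\end{document}
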